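# Confidence Bounds for Exponentially Many Arms via Uncorrected Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

BootLinUCB (Tang et al. 2021) bootstraps one quantile per arm and adds a correction that requires a known tail function. We ask how many arms a single Rademacher bootstrap quantile can cover with no correction at all. The answer is exponential in the inverse leverage of the design. For $K$ arms and symmetric sub-Gaussian noise, the miscoverage is at most $\alpha+o(1)$ whenever $h\ln K\to0$, where $h$ is the largest leverage. For the maximum of $K$ sample means of $n$ observations, this extends the known range of coverage from $\ln K=o(n^{1/3})$ to the optimal range $\ln K=o(n)$. For arbitrary symmetric noise, without moments, we show that the worst-case miscoverage is $2\alpha\exp\{\Theta(\sqrt D+D)\}$, up to an additive $\alpha^2$. Here $D=\eta\ln(e/\alpha)\ln(eK/\alpha)$, and $\eta$ is the leverage of a reweighted design. This yields a bootstrapping oracle that takes no tail information as input.

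## Introduction

The bootstrap is attractive in linear bandits because it promises confidence bounds without a noise parameter. The existing guarantee keeps only part of this promise.

**Example 1.** *After $n$ pulls with features $x_s$ and noise $\epsilon_s$, the random part of the ridge error at an arm with feature $\phi$ is $\phi^TV^{-1}\sum_sx_s\epsilon_s$. Tang et al. (2021) estimate its quantile by replacing $\epsilon_s$ with a randomly signed residual. To certify the estimate, they add a term proportional to $\beta(\alpha/A)$, where $A$ is the number of arms and $\beta$ is a known tail function.*

The errors of different arms are correlated, so it is natural to bootstrap their maximum directly and drop the correction. This can fail even with very few arms.

**Example 2.** *Take $d=1$ and no regularization. Pull a feature $n^{1/3}$ once, with noise $\pm1$, and a feature $1$ another $n$ times, without noise. All leverages tend to zero. When the noise is $+1$, a resample reaches the observed error only if the last $n$ signs sum to at most $-n^{2/3}$. Hence the uncorrected bound fails with probability at least $1/2$ at every level $\alpha\ge\exp(-n^{1/3}/2)$.*

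This paper determines how the miscoverage depends on the design, the level and the number of arms. Our contributions are:

- For light-tailed noise, we prove coverage at the nominal level for $\exp(o(1/h))$ arms.
- For arbitrary symmetric noise, we prove a finite-sample bound for $\exp(o(1/\eta))$ arms, with a matching lower bound. It gives an oracle that needs no $\beta$.
- For bounded sample means, we separate coverage from accuracy. The bootstrap is asymptotically exact for $\ln K=o(n^{3/5})$ and can be completely conservative beyond $n^{2/3}$, yet it keeps covering up to $o(n)$.

## Related Work

The closest work falls into three lines.

In the *correction line*, Arlot, Blanchard, and Roquain (2010) added remainder terms to the Rademacher quantile of a high-dimensional mean. Hao et al. (2019) and Tang et al. (2021) brought this device to bandits. The remainders use prior information on the noise.

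In the *high-dimensional line*, Chernozhukov et al. (2022) proved that the uncorrected Rademacher bootstrap of $K$ symmetric, light-tailed means has coverage error $O(\sqrt{\ln^3(Kn)/n})$. Their range $\ln K=o(n^{1/3})$ is the widest we know of for arbitrary dependence between coordinates. Zinovev (2026) obtains the same range for another threshold built from sign-flipped residuals. Theorem 1 follows Chernozhukov et al. in comparing the bootstrap with a randomization test, using anti-concentration of the kind due to O'Donnell, Servedio, and Tan (2019). The gain comes from controlling the residual error at a single coordinate, chosen independently of the true signs.

In the *regression line*, the procedure is the wild bootstrap (Wu 1986). Toulis (2019) and Canay, Santos, and Shaikh (2021) analyze it as an approximate randomization test with a fixed number of parameters. Pötscher and Preinerstorfer (2020) show that wild bootstrap tests can be badly oversized under heteroskedasticity. Sign-perturbed sums (Csáji, Campi, and Weyer 2015) are exact, but they form a different region, by testing each value of the whole parameter.

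Our Lemma 2 is related to inner-product inequalities for pairs of large sets in communication complexity (Klartag and Regev 2011; Chakrabarti and Regev 2012). Its proof combines hypercontractivity with the tensor-power device of Krivine (1979).

## Model

As in Definition 1 of Tang et al. (2021), the design $X\in\mathbb R^{n\times d}$ is deterministic. Let $\lambda\ge0$ be such that $V=\lambda I+X^TX$ is invertible, and put $H=XV^{-1}X^T$. There are $K$ targets $\phi_j\in\mathbb R^d$, such as arms or differences of arms. Their weight vectors $c_j=XV^{-1}\phi_j$ are assumed nonzero.

We allow each target its own rewards $r_j=X\theta_j-\epsilon_j\in\mathbb R^n$. In the *bandit model*, all targets share the same $\theta_j$ and $\epsilon_j$. In the *mean model*, $X=c_j=\mathbf 1$ and $\lambda=0$.

**Assumption 1.** *The vectors $(\epsilon_{1s},\dots,\epsilon_{Ks})$, $s\le n$, are independent, and each has the same law as its negative.*

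This assumption is in force throughout. Let $\widehat\theta_j=V^{-1}X^Tr_j$ and $\widehat\epsilon_j=X\widehat\theta_j-r_j$. With independent uniform signs $w_s$, define
$$M=\max_j\sum_sc_{js}\epsilon_{js},\qquad M^*=\max_j\sum_sw_sc_{js}\widehat\epsilon_{js}.$$
For $\alpha\in(0,1)$, the uncorrected quantile and its miscoverage are
$$\widehat q_{1-\alpha}=\inf\{z:\mathbb P_w[M^*\le z]\ge1-\alpha\},\qquad \mathsf m(\alpha)=\mathbb P[M>\widehat q_{1-\alpha}].$$
For $K=1$, this is the estimator in Eq. (2) of Tang et al.

**Definition 1.** *The leverage of a subspace of $\mathbb R^n$ is the maximum of $\|v\|_\infty^2$ over its unit vectors. Let $h$ be the leverage of $\mathrm{col}(X)$. Let $\eta$ be the largest leverage of the spaces $\mathcal L_j=\mathrm{col}(\mathrm{diag}(c_j)X)$.*

In the mean model, $h=\eta=1/n$. If every pulled arm is pulled at least $m$ times, then $h,\eta\le1/m$, whatever $d$ is.

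## Validity of the Uncorrected Estimator

### Light-Tailed Noise

**Assumption 2.** *For some $B$ and all $j,s$,*
$$\mathbb E e^{\epsilon_{js}^2/B^2}\le2,\qquad \sum_sc_{js}^2\mathbb E\epsilon_{js}^2\ge\|c_j\|^2,\qquad\lambda\|\theta_j\|^2\le B^2.$$

**Theorem 1.** *Under Assumption 2, if $\omega=\sqrt{h\ln(eK)}\le1/2$, then*
$$\mathsf m(\alpha)\le\alpha+C_B\,\omega\ln(1/\omega),$$
*where $C_B$ depends only on $B$.*

**Remark:** The procedure does not use $B$, and the dependence between targets is unrestricted. In the mean model the excess vanishes whenever $\ln K=o(n)$.

### Arbitrary Symmetric Noise

Example 2 shows that small $h$ is insufficient without Assumption 2. Small $\eta$ suffices.

**Theorem 2.** *There is an absolute constant $C$ such that, for $0<\gamma\le\alpha<1$,*
$$\mathsf m(\alpha)\le\gamma+2\alpha\exp\{C(\sqrt{D_\gamma}+D_\gamma)\},\qquad D_\gamma=\eta\ln\frac e\gamma\,\ln\frac{eK}\alpha .$$
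*The bound also holds if the residuals are computed from any other estimators of the $\theta_j$.*

**Remark:** For fixed $\alpha$, letting $\gamma\to0$ slowly gives $\mathsf m(\alpha)\le2\alpha+o(1)$ whenever $\eta\ln(eK)\to0$. The noise may have no moments, may vanish in some rounds, and may change its law in every round.

### A Bootstrapping Oracle without Tail Input

Let $c_*$ be a sufficiently small absolute constant.

**Algorithm 1** Simultaneous quantile with error probability $\delta$

1. If $\eta\ln(4e/\delta)\ln(4eK/\delta)\le c_*$, return $\widehat q_{1-\delta/4}$.
2. Otherwise, if $\eta\ln(64eK/\delta^2)\le c_*$, return $\widehat q_{1-\delta^2/64}$.
3. Otherwise, return $+\infty$.

**Corollary 1.** *The output $Q$ satisfies $\mathbb P[M\le Q]\ge1-\delta$.*

**Remark:** Algorithm 1 meets the oracle requirement of Tang et al. for all arms at once. Its output is finite once each pulled arm has been pulled $C\ln(eK/\delta)$ times.

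## Limits of the Uncorrected Estimator

Write $D=\eta\ln(e/\alpha)\ln(eK/\alpha)$.

**Theorem 3.** *For all integers $3\le t\le k\le m$, there are a bandit model with $K=2^{k-t}$ and $\eta\asymp1/m$, and a level with $\ln(e/\alpha)\asymp t$, such that*
$$\mathsf m(\alpha)\ge2\alpha\exp\{c(\sqrt D+D)\}.$$
*The constant $c>0$ and the implied constants are absolute.*

**Remark:** Theorem 2 with $\gamma=\alpha^2$ matches this bound, up to the additive $\alpha^2$ and the constant in the exponent. In particular, the product of the two logarithms is necessary.

**Theorem 4.** *In the mean model, fix $\alpha$ and let $n\to\infty$. Consider noise that is uniformly bounded and satisfies Assumption 2 with a fixed $B$.*

*(a) If $\ln K=o(n^{3/5})$, then $\mathsf m(\alpha)\to\alpha$.*

*(b) If $K=8^k$ with $n^{2/3}\ll k\ll n$, some such noise has $\mathsf m(\alpha)\to0$.*

*(c) If $K=2^n$ and $n$ is odd, some such noise has $\mathsf m(\alpha)=1$.*

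**Remark:** By (c), the range $o(n)$ in Theorem 1 cannot be enlarged to $O(n)$. By (b), that theorem has no two-sided version, so it cannot follow from approximating the law of $M$.

## Conclusion

One uncorrected bootstrap quantile covers a number of arms that is exponential in the inverse leverage. The range in which it is asymptotically exact is smaller, and we do not determine where it ends between $n^{3/5}$ and $n^{2/3}$. Our results concern deterministic designs and exactly computed quantiles, and we have not optimized constants.

## Supplementary Material: Proofs

### Preliminaries

Let $\xi,\xi'$ be independent uniform points of $\{\pm1\}^n$. Write $\circ$ for the entrywise product, $\xi^J=\prod_{s\in J}\xi_s$, and $\widehat\mu(J)=\mathbb E[\mu(\xi)\xi^J]$. We use three known facts.

**(F1)** For $q\ge2$ and vectors $u_J$ in a Hilbert space,
$$\Big(\mathbb E\big\|\sum_J\xi^Ju_J\big\|^q\Big)^{2/q}\le\sum_J(q-1)^{|J|}\|u_J\|^2.$$
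In particular, a real polynomial of degree at most two exceeds its mean by more than $u$ standard deviations with probability at most $Ce^{-cu}$.

**(F2)** For $0\le\rho\le1$, $\sum_J\rho^{|J|}\widehat\mu(J)^2\le\|\mu\|_{1+\rho}^2$.

These are the hypercontractive inequalities (O'Donnell 2014, Chapters 9–10). The Hilbert-space form follows from the scalar form by Minkowski's inequality.

**(F3)** (Kane 2014) Flip each coordinate of $\xi$ independently with probability $\delta\le1/2$. Membership in a given intersection of $K$ halfspaces changes with probability at most $C\sqrt{\delta\ln(eK)}$.

By Assumption 1, we may replace every $\epsilon_j$ by $\xi\circ\epsilon_j$, take $w=\xi\circ\xi'$, and condition on the $\epsilon_j$. Put $a_j=c_j\circ\epsilon_j$ and $f(y)=\max_j\langle a_j,y\rangle$. Residuals differ from the noise by an element of $\mathrm{col}(X)$, so
$$M=f(\xi),\qquad M^*=\max_j\{\langle a_j,\xi'\rangle-Z_j\},\qquad Z_j=\langle\xi\circ\xi',v_j(\xi)\rangle,\tag{1}$$
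with $v_j(\xi)\in\mathcal L_j$. Miscoverage occurs exactly when
$$p(\xi):=\mathbb P_{\xi'}[M^*\ge f(\xi)]\le\alpha.$$

### Proof of Theorem 1

**Lemma 1.** *Let $m\ge2$ be an integer and $\kappa>0$. Suppose $b_1,\dots,b_K\in\mathbb R^n$ satisfy $\|b_j\|^2\le m$ and $\sum_sb_{js}^2\mathbf 1\{|b_{js}|\le1\}\ge\kappa m$. Fix thresholds $y_j$, and let $A_u=\{\xi:\langle b_j,\xi\rangle\ge y_j+u\text{ for some }j\}$. Then, for $u\ge1$,*
$$\mathbb P[A_0\setminus A_u]\le C_\kappa u\sqrt{\ln(eK)/m}.$$

*Proof.* Let $\tilde b_j$ retain the entries of $b_j$ of modulus at most one. Flip each coordinate with probability $1/m$, using indicators $\delta_s$. Fix $\xi$ and $j$.

There are at most $m$ large entries, so with probability at least $1/4$ none of their coordinates is flipped. Independently, the small entries change $\langle b_j,\xi\rangle$ by
$$Y-\tfrac2m\langle\tilde b_j,\xi\rangle,\qquad Y=-2\sum_s(\delta_s-1/m)\tilde b_{js}\xi_s.$$
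Here $\mathbb EY=0$, $2\kappa\le\mathbb EY^2\le4$ and $\mathbb EY^4\le64$. Hölder's inequality bounds $\mathbb EY_+=\mathbb E|Y|/2$ from below. Paley–Zygmund then gives $\mathbb P[Y\ge2\nu]\ge\nu$ for some $\nu=\nu(\kappa)\in(0,1)$.

Outside a set of probability $Ke^{-\nu^2m/8}$, we have $\frac2m\langle\tilde b_j,\xi\rangle\le\nu$ for all $j$. Every such point of $A_0\setminus A_\nu$ moves into $A_\nu$ with probability at least $\nu/4$. By (F3),
$$\mathbb P[A_0\setminus A_\nu]\le(4C/\nu)\sqrt{\ln(eK)/m}+\min\{1,Ke^{-\nu^2m/8}\}\le C_\kappa\sqrt{\ln(eK)/m}.$$
Sum this bound over $\lceil u/\nu\rceil$ consecutive shells. ∎

In the rest of this proof, constants depend on $B$, and we may assume that $\omega$ is small.

*Step 1: a good event.* Since $H$ lies between $0$ and the projection onto $\mathrm{col}(X)$, we have $|H_{sr}|\le h$ and $\sum_rH_{sr}^2\le h$. Also $c_{js}^2\le h\|c_j\|^2$. Choose $L=L(B)$ with $\mathbb E[\epsilon_{js}^2;|\epsilon_{js}|>L]\le1/2$. Let $\mathcal G$ be the event that, for all $j$,
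$$\|a_j\|^2\le2B^2\|c_j\|^2,\qquad\sum_{s,r}c_{js}^2H_{sr}^2\epsilon_{jr}^2\le2B^2h\|c_j\|^2,\qquad\sum_sa_{js}^2\mathbf 1\{|\epsilon_{js}|\le L\}\ge\tfrac14\|c_j\|^2.$$

For weights $g_r\in[0,1]$ with sum at most $1/h$, Jensen's and Markov's inequalities give
$$\mathbb P\Big[\sum_rg_r\epsilon_{jr}^2>2B^2/h\Big]\le2^{1/h}e^{-2/h}.$$
This handles the first two conditions. By Hoeffding's inequality, the third fails for a given $j$ with probability at most $e^{-1/(8L^4h)}$. Hence $\mathbb P[\mathcal G^c]\le3Ke^{-c/h}\le C\omega^2$.

Fix noise in $\mathcal G$ and set $\rho_j=L\sqrt h\|c_j\|$. Lemma 1 applies to $a_j/\rho_j$, with $m=\lceil2B^2/(L^2h)\rceil$ and $\kappa=1/(16B^2)$.

*Step 2: the residual error at one index.* In (1),
$$v_j(\xi)=c_j\circ\big(H(\xi\circ\epsilon_j)+\lambda XV^{-1}\theta_j\big),$$
and the entries of $\lambda XV^{-1}\theta_j$ have modulus at most $B\sqrt h$. For fixed $\xi'$, $Z_j$ is therefore a polynomial of degree at most two in $\xi$, with variance at most $5B^2h\|c_j\|^2$.

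Its mean is $\sum_s\xi'_sH_{ss}a_{js}$. This is at most $B\sqrt h\|c_j\|$ for all $j$, except on a set of $\xi'$ of probability $Ke^{-1/(4h)}$. Take $u=C\ln(1/\omega)$. By (F1), for any index $j(\xi')$ that does not depend on $\xi$,
$$\mathbb P[Z_{j(\xi')}>u\rho_{j(\xi')}]\le C\omega^2.\tag{2}$$

*Step 3: comparison.* For $\alpha'\in(0,1)$, choose $z$ with $\mathbb P[f>z]\le\alpha'\le\mathbb P[f\ge z]$. Let $A$ be the set of $\xi'$ for which some index $j(\xi')$ satisfies $\langle a_j,\xi'\rangle\ge z+u\rho_j$. Lemma 1 gives $\mathbb P[A]\ge\alpha'-C_1u\omega$.

Put $e(\xi)=\mathbb P_{\xi'}[A,\ Z_{j(\xi')}>u\rho_{j(\xi')}]$. Whenever $f(\xi)\le z$,
$$p(\xi)\ge\alpha'-C_1u\omega-e(\xi).$$
Take $\alpha'=\alpha+C_1u\omega+2\omega$; the theorem is trivial if this is at least one. Then $p(\xi)\le\alpha$ requires $f(\xi)>z$ or $e(\xi)>\omega$. The first event has probability at most $\alpha'$. By (2) and Markov's inequality, the second has probability at most $C\omega$. ∎

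### Proof of Theorem 2 and Corollary 1

Without moments, we cannot control the size of $Z_j$. We control its sign.

**Lemma 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $t,\ell\ge1$ satisfy $\eta\max\{t,\ell\}\le c_0$, and set $\Delta=\eta t\ell$. Let $S,T\subseteq\{\pm1\}^n$ have densities at least $e^{-t}$ and $Ke^{-\ell}$. Let $j:T\to\{1,\dots,K\}$ and $v_j:S\to\mathcal L_j$ be arbitrary maps. For independent uniform $\xi\in S$ and $\xi'\in T$, the variable $W=\langle\xi\circ\xi',v_{j(\xi')}(\xi)\rangle$ satisfies*
$$\mathbb P[W\le0]\ge\tfrac12e^{-C(\sqrt\Delta+\Delta)}.$$

*Proof.* We may assume that every $v_j(\xi)$ is a unit vector. Indeed, rescaling preserves signs, and replacing a zero vector can only decrease $\mathbb P[W\le0]$. Consider the entire function $g(z)=e^{-z^2/2}\mathbb Ee^{zW}$.

*Step 1: a bound on $g$.* We claim that, if $q\ge2$, $z\in\mathbb C$ and $\rho:=4q\eta|z|^2\le1/2$, then
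$$|g(z)-1|\le e^{\eta|z|^4}\Big(1+e^{t/q}\sqrt{e^{2\rho\ell}-1}\Big)-1.\tag{3}$$

Let $T_j$ be the nonempty fibers of the map $j$. Let $\pi_j$ be their densities, $\pi=\sum_j\pi_j$, and $\mu_j=\mathbf 1_{T_j}/\pi_j$. Given $\xi$ and the event $\xi'\in T_j$, write $v=v_j(\xi)$. The conditional mean of $e^{zW}$ is
$$\prod_s\cosh(zv_s)\cdot(1+R_j),\qquad R_j=\sum_{J\ne\emptyset}\widehat\mu_j(J)\,\xi^J\prod_{s\in J}\tanh(zv_s).$$
We have $|zv_s|\le1/4$ and $\sum_sv_s^4\le\eta$. The first product therefore equals $e^{z^2/2+\vartheta}$ with $|\vartheta|\le\eta|z|^4$.

We next remove the dependence of $R_j$ on $v$. Write $\tanh x=\sum_{r\ge1}\tau_rx^r$, so that $\sum_r|\tau_r|x^r=\tan x$. Let $P$ project onto $\mathcal L_j$. Then $v_s=\langle Pe_s,v\rangle$ and $\|Pe_s\|^2\le\eta$. In the Hilbert space $\bigoplus_{r\ge1}(\mathbb C^n)^{\otimes r}$, define
$$\Gamma(v)=\bigoplus_{r\ge1}2^{-r/2}v^{\otimes r},\qquad\Psi_J=\sum_{(r_s)\in\mathbb N_+^J}\ \bigotimes_{s\in J}\tau_{r_s}(\sqrt2\,zPe_s)^{\otimes r_s}.$$
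Then $\|\Gamma(v)\|=1$ and $\langle\Psi_J,\Gamma(v)\rangle=\prod_{s\in J}\tanh(zv_s)$. By the triangle inequality,
$$\|\Psi_J\|\le\tan(\sqrt{2\eta}\,|z|)^{|J|}\le(2\sqrt\eta\,|z|)^{|J|}.$$

Consequently $|R_j|\le\|\sum_{J\neq\emptyset}\widehat\mu_j(J)\xi^J\Psi_J\|$, and the right side does not involve $v$. Hölder's inequality, (F1) and (F2) give
$$\mathbb E_{\xi\in S}|R_j|\le e^{t/q}\Big(\sum_{J\ne\emptyset}\rho^{|J|}\widehat\mu_j(J)^2\Big)^{1/2}\le e^{t/q}\big(\pi_j^{-2\rho}-1\big)^{1/2}.$$
Since $2\rho\le1$, concavity gives $\sum_j(\pi_j/\pi)\pi_j^{-2\rho}\le(K/\pi)^{2\rho}\le e^{2\rho\ell}$. Averaging over $j$ and using concavity of the square root proves (3).

*Step 2: small $\Delta$.* Suppose $\Delta\le1$. Take $q=2t$ and $z=iy$ with $|y|\le Y:=1/(4\sqrt\Delta)$. Then $2\rho\ell=16\Delta y^2\le1$ and $\eta y^4\le y^2/16$. By (3),
$$|\mathbb Ee^{iyW}-e^{-y^2/2}|\le Ce^{-y^2/4}(\eta y^4+\sqrt\Delta\,|y|).$$
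Esseen's smoothing inequality now yields
$$\big|\mathbb P[W\le0]-\tfrac12\big|\le C\int_{-Y}^Y\frac{|\mathbb Ee^{iyW}-e^{-y^2/2}|}{|y|}\,dy+\frac CY\le C'\sqrt\Delta.$$
This proves the lemma for $\Delta\le\Delta_0$, where $\Delta_0\in(0,1]$ is absolute.

*Step 3: large $\Delta$.* For $\Delta>\Delta_0$, put $R^2=10^6\Delta/\Delta_0$ and $q=1/(1000\eta\ell)$. Choose $c_0$ so small that $q\ge2$, $\eta R^2\le10^{-3}$ and $4000\eta t/\Delta_0\le1/2$. The last inequality ensures $\rho\le1/2$ on $|z|\le R$. On this disc, (3) gives
$$\ln|g(z)|\le\ln2+\eta R^4+1000\Delta+R^2/250\le R^2/100.$$

The function $\ln|g|$ is subharmonic and vanishes at $0$, so its mean over $|z|=R/2$ is nonnegative. The arc $|\arg(-z)|\le30^\circ$ is one sixth of this circle. It must therefore contain a point with $\ln|g(z)|\ge-R^2/20$. On the arc, $\mathrm{Re}(z^2/2)\ge R^2/16$.

The real part $x\in[-R/2,0)$ of this point thus satisfies
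$$\mathbb Ee^{xW}\ge|\mathbb Ee^{zW}|\ge e^{R^2/80}\ge2,\qquad\mathbb Ee^{2xW}=e^{2x^2}g(2x)\le e^{R^2}.$$
Hence $1\le\mathbb E[e^{xW};W<0]\le(e^{R^2}\mathbb P[W<0])^{1/2}$, and so $\mathbb P[W<0]\ge e^{-R^2}$. ∎

*Proof of Theorem 2.* Set $t=\ln(e/\gamma)$ and $\ell=\ln(eK/\alpha)$. If $\eta\max\{t,\ell\}>c_0$, then $D_\gamma\ge c_0\ln(1/\alpha)$, and the claimed bound exceeds one for $C\ge1/c_0$.

Otherwise, let $\Omega=\{\xi:p(\xi)\le\alpha\}$. We may assume $\mathbb P[\Omega]>\gamma+2\alpha$. List $\Omega$ in nondecreasing order of $f$. Let $S$ consist of the first $\lceil\gamma2^n\rceil$ points. Let $T$ consist of the last point of $S$ and all later points. Then $\mathbb P[S]\ge\gamma$ and $\mathbb P[T]\ge\mathbb P[\Omega]-\gamma\ge\alpha$.

Let $j(\xi')$ attain the maximum in $f(\xi')$. On $S\times T$ we have $f(\xi')\ge f(\xi)$, so by (1), $Z_{j(\xi')}\le0$ implies $M^*\ge f(\xi)$. Lemma 2 gives
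$$\alpha\ge\mathbb E_{\xi\in S}\,p(\xi)\ge(\mathbb P[\Omega]-\gamma)\cdot\tfrac12e^{-C(\sqrt{D_\gamma}+D_\gamma)}.$$
Rearrange and average over the noise. The only property of the estimators used is $v_j(\xi)\in\mathcal L_j$. ∎

*Proof of Corollary 1.* The branch taken is deterministic. Apply Theorem 2 with $\gamma=\alpha$.

In the first branch, $\alpha=\delta/4$, and the exponential is at most $3/2$ for small $c_*$. Hence $\mathsf m(\alpha)\le4\alpha=\delta$.

In the second branch, $\alpha=\delta^2/64$ and $D\le c_*\ln(e/\alpha)$. For small $c_*$, we get $C(\sqrt D+D)\le\ln2+\frac12\ln(e/\alpha)$. Hence $\mathsf m(\alpha)\le\alpha+4\sqrt{e\alpha}\le8\sqrt\alpha=\delta$. ∎

### Proof of Theorem 3

*The sign patterns.* Split $k$ signs into $b=\lfloor t/3\rfloor\ge t/5$ blocks, each of size at least $k/(2b)$. By Paley–Zygmund, a block of size $r$ has sum at least $\sqrt r/4$ with probability at least $1/8$. So there is a set $\mathcal Z\subset\{\pm1\}^k$ of $2^{k-t}$ vectors, each with coordinate sum at least $\sqrt{tk/160}$.

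*The design.* Choose $m'\in\{m,m+1\}$ so that $k+m+m'$ is odd. Let $X_0$ have the following rows in $\mathbb R^{k+2}$:

- one row $(e_i,0,1)$ for each $i\le k$, carrying an independent uniform sign $\xi_i$ as noise;
- $m$ noiseless copies of each $(e_i,0,0)$;
- $m$ noiseless copies of $(0,1,1)$ and $m'$ noiseless copies of $(0,-1,1)$.

Take $X=X_0\,\mathrm{diag}(\tau^2,\dots,\tau^2,\tau)$ with $\tau>0$ small, $\lambda=1$ and $\theta=0$. For each $\zeta\in\mathcal Z$, choose the target whose weight vector is $c_\zeta=X_0(\zeta,1,0)^T$. Its entries are $\pm1$, so $\eta=h$.

A unit vector $X_0(y,y',y'')^T$ satisfies $m\|y\|^2+2m(y'^2+y''^2)\le1$, which gives $h\le3/(2m)$. The first column gives $h\ge1/(m+1)$.

*The bootstrap probability.* We have $H=\tau^2uu^T+O(\tau^4)$, where $u$ is the last column of $X_0$. Write $\Sigma=\sum_i\xi_i$, and let $w^0$ be the multipliers on the noisy rows. The bootstrap sum for $\zeta$ is
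$$\langle\zeta,w^0\circ\xi\rangle-\tau^2\Sigma\,(\langle\zeta,w^0\rangle+U)+O(\tau^4).$$
Here $U$ is a sum of $m+m'$ further independent signs and does not depend on $\zeta$.

Suppose $\xi\in\mathcal Z$, so that $M=k$ and $\Sigma>0$. For small $\tau$, only $\zeta=w^0\circ\xi$ can reach $k$, and then $\langle\zeta,w^0\rangle=\Sigma$. Since $\Sigma+U$ is odd, it is nonzero. Thus $M^*\ge k$ exactly when $w^0\circ\xi\in\mathcal Z$ and $U<-\Sigma$. Therefore
$$p(\xi)=2^{-t}\,\mathbb P[U>\Sigma].$$

Put $G=tk/m$, so that $\Sigma^2\ge mG/160$. Then $\mathbb P[U>\Sigma]\le\frac12e^{-c(\sqrt G+G)}$. For large $G$, this is Hoeffding's inequality. For bounded $G$, it follows from the central binomial estimate $\mathbb P[|U|\le\Sigma]\ge c'\min\{1,\Sigma/\sqrt m\}$.

Set $\alpha=2^{-t-1}e^{-c(\sqrt G+G)}$. Every $\xi\in\mathcal Z$ causes miscoverage, so $\mathsf m(\alpha)\ge2^{-t}=2\alpha e^{c(\sqrt G+G)}$. Since $G\le t$, we have $\ln(e/\alpha)\asymp t$ and $\ln(eK/\alpha)\asymp k$. Hence $D\asymp G$. ∎

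### Proof of Theorem 4

In the mean model, (1) reads $M^*=f(\xi'-\bar w\xi)$, where $\bar w=n^{-1}\sum_sw_s$.

**(a)** Let $\ell=\ln(eK)$, and enlarge $B$ so that $|a_{js}|\le B$. Theorem 1 gives $\limsup\mathsf m(\alpha)\le\alpha$.

On $\mathcal G$, Lemma 1 shows that $f(\xi')$ falls in any interval of length $u\ge1$ with probability $O(u\sqrt{\ell/n})$. In particular, $p_0(\xi)=\mathbb P_{\xi'}[f(\xi')\ge f(\xi)]$ is asymptotically uniform. It suffices to prove
$$(M^*-f(\xi'))_+=o_P(\sqrt{n/\ell}),\tag{4}$$
since this implies $p\le p_0+o_P(1)$.

Let $F(y)=\ln\sum_je^{\langle a_j,y\rangle}$, so that $f\le F\le f+\ell$. Since $|\partial_s^3F|\le2B\,\partial_s^2F$, the derivative $\partial_s^2F$ varies by a factor of at most $e^{8B}$ as $y_s$ ranges over $[-2,2]$. For $0\le u\le1$, averaging over $\xi_s,\xi'_s$ with the other coordinates fixed therefore gives
$$\mathbb E[\xi_s\partial_sF(\xi'+u\xi)]\le e^{8B}u\,\mathbb E[\xi'_s\partial_sF(\xi'+u\xi)].$$
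Sum over $s$. As $\nabla F$ is a convex combination of the $a_j$,
$$\frac d{du}\mathbb EF(\xi'+u\xi)\le e^{8B}u\,\mathbb Ef(\xi')\le Cu\sqrt{n\ell}.$$

Thus the convex function $\psi(u)=\mathbb Ef(\xi'+u\xi)-\mathbb Ef(\xi')$ satisfies $\psi(0)=0$ and $\psi((\ell/n)^{1/4})\le C\ell$. For fixed $b$ and $u=b/\sqrt n$, convexity yields
$$\psi(u)\le Cb\,\ell^{3/4}n^{-1/4}=o(\sqrt{n/\ell}).$$
Evaluating at a maximizer for $\xi'$ shows that the negative part of $f(\xi'+u\xi)-f(\xi')$ has mean at most $bB$. Hence $\mathbb E|f(\xi'\pm u\xi)-f(\xi')|=o(\sqrt{n/\ell})$.

With probability at least $1-b^{-2}$ we have $|\bar w|\le u$, and then $M^*\le\max_\pm f(\xi'\pm u\xi)$ by convexity. Letting $b\to\infty$ proves (4).

**(b)** Index the targets by pairs $(g,i)$. Here $i\le2^k$, and $g\in\{0,\pm1\}^{2k}$ has exactly one nonzero entry in each pair $\{2l-1,2l\}$. Let the noise be $\xi_sg_s$ for $s\le2k$ and $\xi_s\sigma_{is}$ for $s>2k$, where the $\sigma_{is}$ are independent uniform signs. Multiplying by $\sqrt2$ ensures Assumption 2 without affecting coverage. Then
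$$f(y)=\sum_{l\le k}\max\{|y_{2l-1}|,|y_{2l}|\}+f_0(y),\qquad f_0(y)=\max_i\sum_{s>2k}\sigma_{is}y_s.$$

At $y=\xi'-\bar w\xi$ we have $|y_s|=1-\bar ww_s$, so the first sum equals $k+|\bar w|k(1/2+o_P(1))$. Evaluating at the maximizer for $\xi'$ gives $f_0(y)\ge f_0(\xi')-O_P(1)$.

Both $f_0(\xi)$ and $f_0(\xi')$ have the law of the maximum of $2^k$ independent sums $N$ of $n-2k$ signs. The function $\chi(x)=-\ln\mathbb P[N\ge x]$ is convex on the support of $N$. It is at most $\ln2$ at the first nonnegative support point. By Hoeffding's inequality, it reaches $(k/2)\ln2$ by $x=O(\sqrt{nk})$. From there on, its slope is at least $c\sqrt{k/n}$.

The maximum is at least $x$ with probability $1-(1-e^{-\chi(x)})^{2^k}$. It therefore lies within $O_P(\sqrt{n/k})$ of the point where $\chi$ crosses $k\ln2$. Consequently,
$$M^*-M\ge|\bar w|k\,(1/2+o_P(1))-O_P(\sqrt{n/k}).$$
Since $\sqrt n\,\bar w$ is asymptotically normal and $k\gg n^{2/3}$, we get $\mathbb P[M^*\ge M]\to1$. Hence $p\to1$ in probability and $\mathsf m(\alpha)\to0$.

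**(c)** Index the targets by $\zeta\in\{\pm1\}^n$, with noise $\zeta\circ\xi$. Then $f$ is the $\ell_1$ norm, so $M=n$ and $M^*=n(1-\bar w^2)$. For odd $n$ we have $\bar w\ne0$, so $M^*<M$ always. ∎
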